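# Imitation Learning from Experts Who Are Reliable Only on Their Own Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interactive Imitation Learning (IL) from a noisy expert who can be trusted only in the states that its own policy reaches. Sekhari, Sridharan, Sun and Wu (2023) reduce noisy IL to online regression, and need a margin only along the expert's trajectories. Their reduction still needs a correct model of the expert's answers in every state that the learner strays into. We remove this assumption and let the answers be arbitrary after the learner's first mistake in an episode.

Statistically, the regret is unaffected. For any finite model class $\mathcal F$ and margin $\varepsilon$, we give a selective querying algorithm that leaves the expert's trajectory in only $O(\log|\mathcal F|/\varepsilon^2)$ episodes, whatever the horizon $H$.

Computationally, the problem becomes hard. At every constant noise rate, any reduction to per-step online or offline regression needs $e^{\Omega(H)}$ episodes or oracle calls. Even a single linear threshold policy is hard to imitate. This holds for statistical query algorithms at every constant noise rate, and, assuming Learning with Errors, for all polynomial-time algorithms at inverse-polynomial margin. Each hard instance becomes easy if either the noise or the unreliable answers are removed.

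## 1 Introduction

Interactive IL asks an expert what to do in the states that the learner reaches. Since DAgger (Ross et al., 2011), the standard way to use this feedback has been to pass it to an online learner, which turns a sequential problem into a supervised one. Interaction is especially valuable when the expert is noisy. Exponentially many demonstrations may then be needed, whereas polynomially many interactive episodes suffice (Sekhari et al., 2023; Sriraman et al., 2026).

These methods ask the expert about states that it would never have entered, and that is where experts are least dependable. Sekhari et al. illustrate the concern with a human driver in an unfamiliar emergency. They address it with bounds that require confidence only along the trajectories of the expert policy $\pi^\star$. However, they still assume that the answers follow the model everywhere. The driver may be unsure in an emergency, but must be unsure in exactly the way that the model predicts. The same concern arises in on-policy distillation, where a teacher scores prefixes that it would not have written (Ding and Zhang, 2026).

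We ask whether it is enough for the expert to be reliable on its own trajectories. Without noise it clearly is: the first disagreement shows where the learner went wrong, and later answers can be discarded. With noise, disagreements are frequent, and the learner cannot tell which answers came after its first mistake. Its errors corrupt its data, and the corrupted data can conceal further errors.

We show that the answer is yes statistically and no computationally. The optimal regret survives, but the reduction from IL to online learning does not, and a policy class that is easy to learn from noisy labels becomes hard to imitate. Efficient interactive learning from noisy experts therefore depends on trusting them in states that they never visit.

## 2 Contributions and Overview of Results

Let $D_T$ be the number of episodes, out of $T$, in which the learner deviates from $\pi^\star$. Let $T_\varepsilon$ be the number in which $\pi^\star$ would meet a state of margin at most $\varepsilon$.

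### 2.1 Upper Bounds

- We give an algorithm with $D_T=O(T_\varepsilon+\varepsilon^{-2}\log|\mathcal F|)$ for all $\varepsilon$ simultaneously, under adversarial dynamics and arbitrary answers off the expert's trajectory. Its query complexity is controlled by the eluder dimension (Theorem 1).
- A reduction to online regression remains possible if the eluder dimension is allowed to enter the regret (Proposition 1).

### 2.2 Lower Bounds

- No such reduction avoids this cost. A learner that examines the model class one time step at a time, through any oracles, needs exponentially many episodes or oracle calls. This holds in a known deterministic environment with i.i.d. initial states (Theorem 2).
- The difficulty is not specific to oracles. We prove statistical query and cryptographic hardness for linear threshold policies on Gaussian states (Theorem 3).
- With several independent noisy experts, a committee of size $\Theta(\log H)$ is necessary and sufficient to restore the reduction (Corollary 1).

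## 3 Imitation Learning with Selective Queries to an On-Track Expert

We use the protocol of Sekhari et al. (2023). There are $T$ episodes of $H$ steps. At step $h$ of episode $t$, the learner sees a state $x_{t,h}$ and plays $\hat y_{t,h}\in[K]$. It may then query the expert for one answer $y_{t,h}\in[K]$. The next state is $\mathbb T_{t,h}(x_{t,h},\hat y_{t,h})$. Initial states and dynamics may be adversarial, and each state includes its step $h$.

A model is a map $f$ from states to distributions on $[K]$, so any link function is absorbed into $f$. Its policy is $\pi_f(x)=\arg\max_k f(x)[k]$, with ties broken consistently. The learner has a finite class $\mathcal F$ that contains the expert's model $f^\star$, and $\pi^\star=\pi_{f^\star}$. The *margin* of $x$ is the gap between the two largest entries of $f^\star(x)$.

Step $(t,h)$ is *on track* if $\hat y_{t,j}=\pi^\star(x_{t,j})$ for all $j<h$. Thus the step at which the first mistake is made is on track, and every on-track state lies on the trajectory of $\pi^\star$.

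**Assumption 1 (On-track realizability).** At an on-track step, $y_{t,h}\sim f^\star(x_{t,h})$ conditionally on the past. At other steps, the answer is arbitrary.

Rewards are never observed. For rewards in $[0,1]$, the regret against $\pi^\star$ satisfies $\mathrm{Reg}_T\le HD_T$. We write $N_T$ for the number of queries and $\|\cdot\|$ for the Euclidean norm.

The learner does not know whether it is on track, but each model has an opinion on this. Our algorithm judges a model only on the steps that would be on track if that model were true. It does so with the specialist update of Freund et al. (1997).

> **Algorithm 1.** Set $\Psi=8\ln(|\mathcal F|/\delta)$. For every $f$, set $w(f)=1/|\mathcal F|$ and $S(f)=0$. Call $f$ *plausible* while $S(f)\le\Psi$.
>
> Begin each episode with the *awake* set $\mathcal A=\mathcal F$. At state $x$:
>
> 1. Compute $p=\sum_{f\in\mathcal A}w(f)f(x)/w(\mathcal A)$ and play $\hat y=\arg\max_kp[k]$.
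> 2. Query if some plausible $f\in\mathcal A$ has $\pi_f(x)\ne\hat y$.
> 3. On receiving an answer $y$, update every $f\in\mathcal A$ by
> $$w(f)\leftarrow w(f)\,f(x)[y]/p[y],\qquad S(f)\leftarrow S(f)+\|f(x)-p\|^2 .$$
> 4. Set $\mathcal A\leftarrow\{f\in\mathcal A:\pi_f(x)=\hat y\}$.
>
> If a denominator vanishes, finish the episode arbitrarily without queries or updates.

**Definition 1 (Eluder dimension; Russo and Van Roy, 2013; Sekhari et al., 2023).** $\mathfrak E(\mathcal F,\beta)$ is the largest length of a sequence $x_1,x_2,\dots$ for which there are $f_i\in\mathcal F$ with
$$\|f_i(x_i)-f^\star(x_i)\|>\beta\quad\text{and}\quad\sum_{j<i}\|f_i(x_j)-f^\star(x_j)\|^2\le\beta^2 .$$
By convention it is at least one.

**Theorem 1.** Let $\delta\le1/2$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies for all $\varepsilon\in(0,1]$
$$D_T\le T_\varepsilon+\frac{2\Psi}{\varepsilon^2},\qquad N_T\le H\Big(T_\varepsilon+\frac{19\,\Psi\,\mathfrak E(\mathcal F,\varepsilon/2)}{\varepsilon^2}\Big).$$

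We make two remarks.

- For a finite product class $\mathcal F=\prod_h\mathcal F_h$, this recovers the regret bound of Sekhari et al. with no assumption off track. The query bound has the same form as theirs. It treats the class as a whole, which costs a further factor $H$ when the $\mathcal F_h$ are alike.
- Even for a product class, the weights do not factor across steps. The algorithm enumerates $\mathcal F$.

### 3.1 Learning via Online Regression

Let $\mathcal F=\prod_h\mathcal F_h$. Suppose that step $h$ has an online regression oracle with the following standard guarantee. When its labels are drawn from $f^\star$, its predictions satisfy $\sum_i\|p_i-f^\star(x_i)\|^2\le\Psi_h$ with probability at least $1-\delta/H$, where $\Psi_h\ge1$.

Call $f\in\mathcal F_h$ plausible if $\sum_i\|p_i-f(x_i)\|^2\le\Psi_h$ over the past queries at step $h$. Play the oracle's top action. Query when a plausible model disagrees with it, but *at most once per episode*.

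**Proposition 1.** Under Assumption 1, with probability at least $1-\delta$, this learner satisfies for all $\varepsilon\in(0,1]$
$$D_T\le N_T\le T_\varepsilon+\frac{19}{\varepsilon^2}\sum_h\Psi_h\,\mathfrak E(\mathcal F_h,\varepsilon/2).$$

The eluder dimension now appears in the regret, and it can be exponentially larger than $\log|\mathcal F_h|$. A main feature of the results of Sekhari et al. is that their regret does not depend on it.

## 4 Lower Bounds

All our lower bounds use *stopping problems*. Action $0$ continues along a sequence of states fixed by the initial state, and action $1$ ends the episode. On track, the expert reports $\pi^\star(x)$, flipped independently with a known probability $\eta\in(0,1/2)$. Every margin therefore equals $1-2\eta$. The return is one if the learner stops exactly when $\pi^\star$ does and zero otherwise, so $\mathrm{Reg}_T=D_T$. Throughout,
$$\lambda=(1-\eta)/\eta .$$

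### 4.1 Reductions to Regression

**Definition 2.** A *layerwise learner with budget $B$* accesses $\mathcal F=\prod_h\mathcal F_h$ through at most $B$ adaptively chosen yes/no questions. Each question is an arbitrary function of a single $\mathcal F_h$. The learner may be randomized, and its computation is unrestricted.

Any subroutine that sees one $\mathcal F_h$ and the entire history, and returns $b$ bits, costs $b$ questions. This covers online regression, empirical risk minimization on reweighted or relabeled data, and confidence widths. It also covers minimizing a sum of per-state losses over all of $\mathcal F$, since that problem separates across steps. DAgger, the RAVIOLI algorithm of Sekhari et al., and the learner of Proposition 1 are all layerwise with $B\le2TH$.

**Theorem 2.** Let $H,N\ge1$, and suppose that
$$T\le\tfrac14\exp\!\Big(\frac{H}{8\lambda^3}\Big),\qquad B\le\frac{N}{128H}.$$
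For every layerwise learner with budget $B$, there is a stopping problem with $|\mathcal F_h|\le N$, and an expert satisfying Assumption 1, such that
$$\mathbb E[\mathrm{Reg}_T]\ge T/4 .$$
The dynamics are fixed and known, the initial states are i.i.d., and the law of each answer depends only on the current state.

Take $N=2^H$ and any constant $\eta$. Layerwise learners then need $e^{\Omega(H)}$ episodes or questions, while Algorithm 1 has regret $O(H^2)$. Both kinds of error are needed for this gap.

- If the expert also follows $f^\star$ off track, RAVIOLI deviates in $\widetilde O(H^2)$ episodes.
- If $\eta=0$, one can run halving at each step and discard all answers after the first disagreement. This deviates in at most $H^2$ episodes.

**Proof sketch.** The chance that $\pi^\star$ stops at step $h$ grows slowly and geometrically with $h$. Hence the episodes that should stop at $h$ are outnumbered by those that should have stopped earlier. The latter are off track, and we use them to make the correct action at step $h$ independent of *all* the answers. The true model then looks like a random member of $\mathcal F_h$. Only the earliest stops cannot be concealed in this way, and they are exponentially rare. See Appendix D.

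### 4.2 Linear Policies

Fix $n$, and let $\beta=n^{-3}$ and $H=2n^4$. Each episode draws $x\sim\mathcal N(0,I_n)$, and the state at step $h$ is $(x,\beta h-n)\in\mathbb R^{n+1}$. For $s\in\{\pm1\}^n$, the policy $\pi_s$ stops when
$$\langle s,x\rangle\le\beta h-n .$$
The system moves at constant velocity, and the expert stops when it crosses a hyperplane.

Let $y\in\{0,1\}^H$ be the answers in an episode where the learner never stops. Every other episode is a prefix of such an episode. A *statistical query* (SQ) learner (Kearns, 1998) chooses functions $\varphi(x,y)\in[-1,1]$, receives their means up to a given tolerance, and outputs a policy.

**Assumption 2 (Learning with Errors, LWE).** Let $s$ be uniform in $\{\pm1\}^n$. Consider samples $(a,b)$ with $a$ uniform in $[0,1)^n$ and $b=\langle s,a\rangle+\xi\bmod1$, where $\xi\sim\mathcal N(0,1/100)$. No polynomial-time algorithm distinguishes these from uniform samples with non-negligible advantage.

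This follows from standard decisional LWE with suitable polynomial modulus and inverse-polynomial noise rate (Regev, 2009). The reduction is Theorem 7 with Lemmas 15 and 16 of Gupte et al. (2022), followed by adding noise.

**Theorem 3.** For each $\eta$ and $s$, there is an expert for $\pi_s$ that satisfies Assumption 1, such that the following hold for large $n$.

**(a)** For every fixed $\eta\in(0,1/2)$ there is $c_\eta>0$ with this property. Suppose an SQ learner makes at most $e^{c_\eta n}$ queries of tolerance $e^{-c_\eta n}$. Then for some $s$ and some valid responses, with probability $1-o(1)$, its policy deviates from $\pi_s$ in at least a $1-1/n$ fraction of episodes.

**(b)** Let $1-2\eta=n^{-6}$, and let $s$ be uniform. Under Assumption 2, every learner that runs for $T$ episodes in total time $\mathrm{poly}(n)$ has $\mathbb E[\mathrm{Reg}_T]\ge(1-1/n)T$.

On the same problem, Algorithm 1 has regret $O(n/(1-2\eta)^2)$ for every $T$.

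Again, both kinds of error are needed. If the expert follows its model off track, then $\mathbb E[y_{H/2}\,x]=-(1-2\eta)s/\sqrt{2\pi n}$, so a sample average finds $s$. If there is no noise, the first answer equal to $1$ reveals the sign of $\langle s,x\rangle$, and the same average works. More generally, halfspaces are learnable in polynomial time under random label noise (Blum et al., 1998).

**Proof sketch.** The answer at the correct stopping time carries information about $z=\langle s,x\rangle$. We choose the later answers by a sigma-delta modulator that runs backward in time. It moves almost all of this information into high frequencies of $z$, where SQ algorithms cannot see it. When the margin is small, such a signal can also be generated from LWE samples. See Appendix E.

## 5 Imitation Learning from Multiple Experts

Suppose now that each query returns $M$ answers. On track, these are independent draws from $f^\star(x)$, and off track they are arbitrary. This also models asking one expert $M$ times.

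**Corollary 1.**

**(a)** Theorem 2 holds with $\lambda^M$ in place of $\lambda$. In particular, if $M\le\ln H/(6\ln\lambda)$, it holds for all $T\le\frac14e^{\sqrt H/8}$.

**(b)** Let $\mathcal F=\prod_h\mathcal F_h$. If $T_\varepsilon=0$ and $M\ge2\varepsilon^{-2}\ln(KTH/\delta)$, then a layerwise learner with budget $TH\lceil\log_2K\rceil$ has $D_T\le\log_2|\mathcal F|$ with probability at least $1-\delta$.

So at constant noise and with polynomially many episodes, the reduction needs $\Theta(\log H)$ experts. Up to a constant factor, it can do no better than voting the noise away.

## 6 Conclusion

A noisy expert who is reliable on its own trajectories supplies all the information needed to imitate it. That information cannot in general be extracted by per-step regression or, under LWE, by any efficient algorithm. Several questions remain.

- *Cryptographic hardness at constant noise:* Our constant-noise bounds cover layerwise and SQ learners. The bound against all efficient learners uses an inverse-polynomial margin.
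- *Benign off-track behavior:* Which assumptions weaker than realizability restore efficient learning when the eluder dimension is large?
- *Query complexity:* We have not determined whether the factor $H$ in Theorem 1 is needed when the regret is optimal.

## Appendix A: Further Discussion on Related Works

**Imitation learning.** The closest work is Sekhari et al. (2023). We use their protocol, their margin term, and their idea of analyzing the first deviation and the first query of an episode. Sriraman et al. (2026) obtain horizon-free rates for deterministic experts under unknown bounded corruption. Lee et al. (2026) determine the optimal rate for stochastic experts under known corruption. In all three works, the noise model holds in every state.

Rohatgi et al. (2025) prove computational lower bounds for IL when the class fails to describe the expert's own trajectories. In our instances, the class describes those trajectories exactly.

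**Techniques.** Besides specialists, the upper bounds use the standard Hellinger analysis of likelihood methods (Zhang, 2006) and the counting argument of Russo and Van Roy (2013). Lemma 4 is an information argument in the style of Bar-Yossef et al. (2004). The geometric growth in Lemma 3 echoes the exponential weights needed to represent decision lists (Beigel, 1994).

The quadratically spaced filter in Lemma 5 is due to Güntürk (2003). We average its dilations to keep the modulator stable at every noise rate. Hiding a signal along one Gaussian direction follows Diakonikolas et al. (2017). Producing such data from LWE by preimage and rejection sampling follows Bruna et al. (2021), Gupte et al. (2022) and Diakonikolas et al. (2022).

## Appendix B: Useful Tools and Notation

If an action $k\ne\pi^\star(x)$ maximizes a vector $p$, then
$$\mathrm{margin}(x)\le(f^\star(x)-p)[\pi^\star(x)]-(f^\star(x)-p)[k]\le\sqrt2\,\|f^\star(x)-p\|.\tag{1}$$

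**Lemma 1.** Let $\Psi\ge1\ge\varepsilon>0$. Let $x_1,\dots,x_m$ have margin above $\varepsilon$, and suppose $\sum_i\|p_i-f^\star(x_i)\|^2\le\Psi$. Suppose also that each $i$ has a model $f_i\in\mathcal F$ with
$$\pi_{f_i}(x_i)\ne\arg\max p_i\quad\text{and}\quad\sum_{j<i}\|f_i(x_j)-p_j\|^2\le\Psi .$$
Then $m\le19\Psi\,\mathfrak E(\mathcal F,\varepsilon/2)/\varepsilon^2$.

*Proof.* By (1), at most $2\Psi/\varepsilon^2$ indices have $\arg\max p_i\ne\pi^\star(x_i)$. For every other index, (1) gives $\|f_i(x_i)-f^\star(x_i)\|>\varepsilon/2$. The triangle inequality gives $\sum_{j<i}\|f_i(x_j)-f^\star(x_j)\|^2\le4\Psi$.

Process these indices in order. Put $x_i$ into the first bucket on whose current contents the total squared distance between $f_i$ and $f^\star$ is at most $\varepsilon^2/4$. At most $16\Psi/\varepsilon^2$ buckets can refuse it, so at most $17\Psi/\varepsilon^2$ buckets are used. Each bucket is a sequence as in Definition 1. ∎

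For the lower bounds, let $P_0=\mathrm{Bernoulli}(\eta)^{\otimes H}$. For $y\in\{0,1\}^H$, let $L_h=\lambda$ if $y_h=1$ and $L_h=1/\lambda$ otherwise. Then $\mathbb E_{P_0}L_h=1$, and the measure $L_hP_0$ is $P_0$ with coordinate $h$ changed to $\mathrm{Bernoulli}(1-\eta)$.

## Appendix C: Proofs for Section 3

### C.1 Supporting Technical Results

**Lemma 2.** With probability at least $1-\delta$, the model $f^\star$ stays plausible throughout Algorithm 1.

*Proof.* The model $f^\star$ is awake exactly at the on-track steps. Hence only on-track queries change $w(f^\star)$ or $S(f^\star)$. Almost surely $w(f^\star)$ stays positive, so no denominator vanishes on track.

Index the on-track queries by $i$, and let $B_i=\sum_k\sqrt{p_i[k]f^\star(x_i)[k]}$. By Assumption 1, the running product
$$\prod_i\frac1{B_i}\sqrt{\frac{p_i[y_i]}{f^\star(x_i)[y_i]}}$$
is a nonnegative martingale with mean one. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$.

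Every update, on or off track, preserves $w(\mathcal A)$ and hence the total weight. Thus $w(f^\star)\le1$, which means that $\prod_ip_i[y_i]/f^\star(x_i)[y_i]\ge1/|\mathcal F|$. It follows that $\sum_i\ln(1/B_i)\le\ln(|\mathcal F|/\delta)$. Finally,
$$\|p_i-f^\star(x_i)\|^2\le\|p_i-f^\star(x_i)\|_1^2\le4(1-B_i^2)\le8\ln(1/B_i).\qquad∎$$

### C.2 Proof of Theorem 1

Condition on the event of Lemma 2.

**Regret bound.** At the first mistake of an episode, $f^\star$ is awake, is plausible, and disagrees with $\hat y$. So the learner queries. The state lies on the trajectory of $\pi^\star$, so its margin is at most $\varepsilon$ in at most $T_\varepsilon$ episodes. In every other case, (1) shows that $S(f^\star)$ grows by at least $\varepsilon^2/2$. This happens at most $2\Psi/\varepsilon^2$ times.

**Total number of queries.** Before the first query of an episode, every plausible model agrees with every action played. So all plausible models, including $f^\star$, are awake at the first query, and that query is on track.

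At most $T_\varepsilon$ first queries have margin at most $\varepsilon$. Consider the others. The model that triggers one of them was plausible, and therefore awake, at all earlier first queries. Hence Lemma 1 bounds their number. Each episode has at most $H$ queries. ∎

### C.3 Proof of Proposition 1

Consider the modified process in which off-track answers are also drawn from $f^\star$. It coincides with the actual process until the first off-track query.

In the modified process, all the oracle guarantees hold with probability at least $1-\delta$. On that event $f^\star$ is always plausible, so every action before an episode's only query is correct. Thus no query is off track, and the two processes coincide throughout. Every deviating episode contains a query, so $D_T\le N_T$. At most $T_\varepsilon$ queries have margin at most $\varepsilon$, and Lemma 1 bounds the rest at each step $h$. ∎

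## Appendix D: Proofs of Theorem 2 and Corollary 1

### D.1 Supporting Technical Results

Let $\theta=1/(8\lambda^2)$ and $c=\theta/\lambda$. Draw $\tau\in\{0,1,\dots,H,\infty\}$ with probabilities
$$\mu_0=\tfrac12(1-c)^H,\qquad\mu_h=\tfrac c2(1-c)^{H-h}\ \ (1\le h\le H),\qquad\mu_\infty=\tfrac12 .$$
Set $L_0=L_\infty=1$, and given $\tau$, draw $y\sim L_\tau P_0$. The variable $\tau$ will be the stopping time of $\pi^\star$. The value $\tau=0$ is an artificial case that we remove later.

**Lemma 3.** There is a random vector $d\in\{0,1\}^H$, coupled with $(\tau,y)$, such that:

(a) Given $\tau=j\ge1$, the first $1$ of $d$ is at position $j$, and $d=0$ if $j=\infty$. Moreover, $y_{\le j}$ is independent of $(d,y_{>j})$.

(b) For each $h$, the bit $d_h$ is independent of $y$ and has mean $p_h=2\lambda\mu_h$.

*Proof.* Fix $h$, and note that $p_h\le\theta\le1/8$. Define
$$\Delta=p_h\sum_{j\ge h}\mu_jL_j-\mu_hL_h,\qquad\Pi_j=\prod_{j<i<h}(1-\theta L_i)\quad(0\le j<h),$$
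where the sum includes $j=\infty$. That term alone gives $\Delta\ge p_h/2-\lambda\mu_h=0$. Also $\Delta\le\lambda p_h=2\lambda^2\mu_h$.

Given $\tau=j$ and $y$, draw the coordinates of $d$ independently, with $d_h=1$ with probability
$$r_j=\begin{cases}0&j>h,\\ 1&j=h,\\ p_h+\theta\Delta\Pi_j/\mu_j&1\le j<h,\\ p_h+\Delta\Pi_0/\mu_0&j=0.\end{cases}$$
We have $0\le\Pi_j\le(1-c)^{h-j-1}$. So the term added to $p_h$ lies between $0$ and $2\lambda^2\theta/(1-c)\le2/7$, and each $r_j$ is a probability. It depends only on $y_{>j}$, which proves (a).

For (b), the identity $\theta L_j\Pi_j=\Pi_j-\Pi_{j-1}$ gives $\Pi_0+\sum_{1\le j<h}\theta L_j\Pi_j=1$. Therefore
$$\sum_j\mu_jL_jr_j=\mu_hL_h+p_h\sum_{j<h}\mu_jL_j+\Delta=p_h\sum_j\mu_jL_j .$$
Since $\Pr(\tau=j\mid y)\propto\mu_jL_j$, this says that $\Pr(d_h=1\mid y)=p_h$. ∎

The next lemma shows that layerwise questions cannot detect dependence between steps.

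**Lemma 4.** Under $\mathbb Q$, let $R_1,\dots,R_H$ be independent tables, where $R_h$ has $N$ i.i.d. rows with a finitely supported law $\nu_h$. Let $W$ be a random variable that determines rows $\mathbf d_1,\dots,\mathbf d_H$ with marginals $\mathbf d_h\sim\nu_h$. Under $\mathbb P_W$, overwrite one independently and uniformly chosen row of each $R_h$ by $\mathbf d_h$.

Consider a deterministic procedure that asks at most $B$ adaptive yes/no questions, each about one table. The laws of its transcript satisfy
$$\mathbb E_W\,\mathrm{TV}(\mathbb P_W,\mathbb Q)\le\sqrt{HB/(2N)} .$$

*Proof.* A transcript $\sigma$ occurs exactly when the tables lie in a product set $A_1\times\dots\times A_H$. Put $k_h(\sigma)=\ln(1/\mathbb Q(A_h))$. Then $\mathbb E_{\sigma\sim\mathbb Q}\sum_hk_h(\sigma)$ is the entropy of the transcript, which is at most $B$.

Let $\rho_h\nu_h$ be the law of a uniformly chosen row of $R_h$ under $\mathbb Q(\cdot\mid A_h)$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\mathrm{KL}(\rho_h\nu_h\,\|\,\nu_h)\le k_h(\sigma)/N$.

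Bayes' rule gives $\mathbb P_W(\sigma)=\mathbb Q(\sigma)\prod_h\rho_h(\mathbf d_h)$. We also have $(1-\prod_h\rho_h)_+\le\sum_h(1-\rho_h)_+$. By Pinsker's inequality and Cauchy–Schwarz,
$$\mathbb E_W\mathrm{TV}\le\mathbb E_{\sigma\sim\mathbb Q}\sum_h\mathbb E_{\nu_h}(1-\rho_h)_+\le\mathbb E_{\sigma\sim\mathbb Q}\sum_h\sqrt{\frac{k_h(\sigma)}{2N}}\le\sqrt{\frac{HB}{2N}}.\qquad∎$$

### D.2 Proof of Theorem 2

**MDP construction.** Each episode draws an identifier $u$ uniformly from $[U]$, where $U=8T^2$. The state at step $h$ is $(h,u)$.

We choose the rest of the instance at random. For each $u$, draw an independent copy $(\tau^u,y^u,d^u)$ from Lemma 3. The class $\mathcal F_h$ consists of the $\eta$-noisy versions of the rows of an $N\times U$ binary table. One uniformly chosen row equals $\mathbf d_h=(d_h^u)_u$ and defines $\pi^\star$ at step $h$. All other entries are independent $\mathrm{Bernoulli}(p_h)$.

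If $1\le\tau^u<h$, the expert always answers $y_h^u$ at $(h,u)$. By Lemma 3(a), such a state is off track. In every other state, the expert gives a fresh answer from $f^\star$. So Assumption 1 holds.

**An idealized experiment.** Suppose instead that the answer at every state $(h,u)$ is $y_h^u$. When $\tau^u\ge1$, Lemma 3(a) shows that $y^u_{\le\tau^u}$ has the law of fresh answers, conditionally on the instance. So the two experiments can be coupled to agree unless some identifier repeats or some drawn identifier has $\tau^u=0$. This has probability at most
$$T^2/(2U)+T\mu_0\le1/16+1/8 .$$

**Lower bound.** In the idealized experiment, condition on all the vectors $y^u$, on the identifiers $u_1,\dots,u_T$, and on the learner's coins. The learner is now a deterministic questioning procedure, and its stopping time $\hat\tau_t$ in episode $t$ is a function of the transcript.

By Lemma 3(b), $\mathbf d_h$ still has law $\mathrm{Bernoulli}(p_h)^{\otimes U}$. Apply Lemma 4 with $W=(\tau^u,d^u)_u$. Up to total variation $1/16$, the transcript is independent of $W$.

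A guess independent of $W$ equals $\tau^{u_t}$ with probability at most $\max_j\Pr(\tau=j\mid y^{u_t})$. Since $\mu_jL_j\le1/2=\mu_\infty L_\infty$ for every $j$, the maximum is attained at $j=\infty$. Its expectation is therefore $1/2$.

Hence, in the real experiment, episode $t$ succeeds with probability at most $\frac12+\frac1{16}+\frac1{16}+\frac18=\frac34$. Sum over $t$, and fix an instance that is at least as bad as the average. ∎

### D.3 Proof of Corollary 1

For (a), let $y_h\in\{0,1\}^M$, and let $L_h$ be the likelihood ratio of $\mathrm{Bernoulli}(1-\eta)^{\otimes M}$ to $\mathrm{Bernoulli}(\eta)^{\otimes M}$. The proof above used only that $L_h$ is a likelihood ratio in $[1/\lambda,\lambda]$. It now lies in $[\lambda^{-M},\lambda^M]$.

For (b), query at every step. By Hoeffding's inequality, the experts' plurality vote is correct at all on-track steps, except with probability $KTHe^{-M\varepsilon^2/2}\le\delta$. Keep a version space for each step, and play its plurality action. At the first disagreement with the vote, delete the models of that step that disagree with the vote, and ignore the rest of the episode. Each deviation at least halves one version space, and $f^\star$ is never deleted. ∎

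## Appendix E: Proof of Theorem 3

Implicit constants in this appendix depend only on an upper bound for $\lambda$.

### E.1 Supporting Technical Results

Let $w_r=\lambda^{-1}(1-\lambda^{-1})^{r-1}$ for $r\ge1$. These weights sum to one.

**Lemma 5 (Filter).** There are real numbers $\alpha_0=1,\alpha_1,\alpha_2,\dots$ such that:

(a) $\sum_{d\ge1}|\alpha_d+w_d|\le1/(4\lambda^3)$. In particular, $\sum_{d\ge0}|\alpha_d|\le3$.

(b) The function $A(\vartheta)=\sum_{d\ge0}\alpha_de^{\mathrm id\vartheta}$ satisfies $|A(\vartheta)|\le e^{-\Omega(n)}$ for $|\vartheta|\le2\pi n^{-5/2}$.

*Proof.* Let $\sigma=\lceil28\lambda^3\rceil$ and $m_k=1+\sigma k^2$ for $0\le k<n$. The Lagrange weights $\ell_k=\prod_{k'\ne k}m_{k'}/(m_{k'}-m_k)$ satisfy $\sum_k\ell_kP(m_k)=P(0)$ for every polynomial $P$ of degree below $n$. Direct computation gives
$$\ell_0=\prod_{k=1}^{n-1}\Big(1+\frac1{\sigma k^2}\Big)\in[1,e^{2/\sigma}],$$
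and, for $k\ge1$,
$$|\ell_k|=\frac{2\ell_0}{m_k}\cdot\frac{((n-1)!)^2}{(n-1-k)!\,(n-1+k)!}\le\frac{2\ell_0}{\sigma k^2}.$$
Therefore
$$|\ell_0-1|+\sum_{k\ge1}|\ell_k|\le e^{6/\sigma}-1\le7/\sigma\le1/(4\lambda^3).$$
For $d\ge1$, set $\alpha_d=-\sum_{(r,k):\,rm_k=d}w_r\ell_k$. Since $m_0=1$, part (a) follows.

For (b), write
$$A(\vartheta)=\sum_rw_r\Big(1-\sum_k\ell_ke^{\mathrm irm_k\vartheta}\Big).$$
Expand the exponential to degree $n-1$ and use $m_k\le\sigma n^2$. The bracket has modulus at most $2(r\sigma n^2|\vartheta|)^n/n!$. For $r\le n$, this is at most $2(2\pi e\sigma/\sqrt n)^n$. The terms with $r>n$ contribute at most $3(1-1/\lambda)^n$. ∎

Given $y$, set $v_j=0$ for integers $j\notin[H]$. For $j=H,H-1,\dots,1$, define
$$q_j=1+\sum_{d\ge1}\alpha_dv_{j+d},\qquad v_j=(L_j-1)q_j .\tag{2}$$

**Lemma 6 (Stability).** Each $q_j$ is a probability density with respect to $P_0$, and it depends only on $y_{>j}$. Moreover, $|v_j|\le V:=2\lambda(\lambda-1)$.

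*Proof.* The dependence on $y_{>j}$ follows from (2) by induction. Since $\mathbb E_{P_0}L_j=1$, we get $\mathbb E_{P_0}v_j=0$, and hence $\mathbb E_{P_0}q_j=1$.

Write $q_j=\bar q_j+\zeta_j$, where $\bar q_j=1-\sum_{d\ge1}w_dv_{j+d}$. We show by downward induction that
$$\frac1{2\lambda}\le\bar q_j\le\frac{3\lambda}2,\qquad|\zeta_j|\le\frac1{2\lambda}.$$
These bounds imply $0\le q_j\le2\lambda$ and $|v_j|\le V\le2\lambda^2$. They hold at $j=H$, where $\bar q_H=1$ and $\zeta_H=0$.

Suppose they hold from $j$ onward. Lemma 5(a) gives $|\zeta_{j-1}|\le2\lambda^2/(4\lambda^3)=1/(2\lambda)$. Because the weights $w_d$ are geometric,
$$\bar q_{j-1}=\Big(1-\frac{L_j}\lambda\Big)\bar q_j+\frac{1-(L_j-1)\zeta_j}\lambda .$$
The coefficient of $\bar q_j$ lies in $[0,1-\lambda^{-2}]$, and the last term lies in $[\frac1{2\lambda},\frac3{2\lambda}]$. This gives the bounds on $\bar q_{j-1}$. ∎

**The expert.** Let $z=\langle s,x\rangle\sim\mathcal N(0,n)$ and $j(z)=\lceil(z+n)/\beta\rceil$. With probability at most $2e^{-n/2}$ we have $z\notin(-n,n]$, and the expert then follows its model at every step.

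Otherwise, $\pi_s$ stops at step $j=j(z)\in[H]$. The expert gives fresh noisy answers up to and including step $j$. Independently of these, it draws $y_{>j}$ with density $q_j$. Assumption 1 holds, and by (2), the density of $y$ with respect to $P_0$ is
$$L_jq_j=q_j+v_j=1+g_y(z),\qquad g_y(z):=\sum_{d\ge0}\alpha_dv_{j(z)+d}.$$
This formula defines $g_y$ on all of $\mathbb R$, and $|g_y|\le3V$.

Let $\hat g_y(\omega)=\int g_y(z)e^{-2\pi\mathrm i\omega z}dz$, and define the high-frequency part
$$\tilde g_y(z)=\int_{\sqrt n\le|\omega|\le e^n}\hat g_y(\omega)e^{2\pi\mathrm i\omega z}d\omega .$$
Finally, let $G_s(x,y)=\tilde g_y(\langle s,x\rangle)$ and $Q=\mathcal N(0,I_n)\times P_0$.

**Lemma 7.** We have $|\hat g_y(\omega)|\le VH/|\omega|$ and $\|G_s\|_{L^2(Q)}=O(1)$. The law of $(x,y)$ is within $e^{-\Omega(n)}$ of $(1+G_s)Q$ in total variation norm.

*Proof.* The function $v(z)=v_{j(z)}$ consists of $H$ steps of width $\beta$. Hence $|\hat v(\omega)|\le VH\min\{\beta,1/(\pi|\omega|)\}$. Since $g_y(z)=\sum_d\alpha_dv(z+d\beta)$, we have $\hat g_y(\omega)=A(2\pi\beta\omega)\hat v(\omega)$. This gives the first claim.

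By Lemma 5(b), $|\hat g_y|\le e^{-\Omega(n)}$ on $|\omega|\le\sqrt n$. The squared mass of $\hat g_y$ on $|\omega|>e^n$ is at most $2V^2H^2e^{-n}$. Plancherel's theorem then gives $\|g_y-\tilde g_y\|_{L^2(\mathbb R)}\le e^{-\Omega(n)}$, uniformly in $y$. The density of $z$ is at most one, and the other two claims follow. ∎

### E.2 Statistical Query Lower Bound

By Hoeffding's inequality and a union bound, there is a set $\mathcal S\subset\{\pm1\}^n$ of size $\lfloor e^{n/20}\rfloor$ with $|\langle s,s'\rangle|\le n/2$ for distinct members. For such a pair and $|\omega|,|\omega'|\ge\sqrt n$,
$$\|\omega s+\omega's'\|^2\ge n(\omega^2+\omega'^2-|\omega\omega'|)\ge n^2 .$$
Expand $G_s$ and $G_{s'}$ as Fourier integrals, and use $\mathbb E\,e^{2\pi\mathrm i\langle u,x\rangle}=e^{-2\pi^2\|u\|^2}$. This gives
$$|\mathbb E_QG_sG_{s'}|\le(2VHn)^2e^{-2\pi^2n^2}.$$
So the Gram matrix of $(G_s)_{s\in\mathcal S}$ has operator norm $O(1)$. Consequently, every query satisfies $\sum_{s\in\mathcal S}(\mathbb E_Q\varphi G_s)^2=O(1)$.

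Fix the learner's coins, and respond with $\mathbb E_Q\varphi$ whenever that response is valid. Take $c_\eta<1/60$ small enough that the error in Lemma 7 is below half the tolerance. Each such response is then valid for all but $O(e^{2c_\eta n})$ secrets. So for all but $O(e^{3c_\eta n})=o(|\mathcal S|)$ secrets, the learner outputs one and the same policy.

That policy succeeds with probability at least $1/n$ for fewer than $2n$ secrets. Indeed, $\|s-s'\|^2\ge n$, so two secrets have the same stopping time with probability at most
$$\Pr(|\langle s-s',x\rangle|\le\beta)+4e^{-n/2}\le\beta .$$
With $2n$ such secrets, inclusion–exclusion would give $1\ge2-2n^2\beta$, which is false. Averaging over the coins and over $s\in\mathcal S$ proves (a). ∎

### E.3 Reduction from LWE

Now $1-2\eta=n^{-6}$, so $V\le5n^{-6}$. Suppose that an efficient learner succeeds in at least a $1/n$ fraction of the episodes in expectation. We build a distinguisher for Assumption 2. All quantities are computed to polynomially many bits, and we omit errors of size $e^{-\Omega(n)}$. Let $\kappa=\mathbb E\cos(2\pi\xi)>0.8$.

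**Step 1: Samples at a chosen frequency.** Given a sample $(a,b)$ and $\omega\ge\sqrt n$, draw $x$ from $\mathcal N(0,I_n)$ conditioned on $\omega x\equiv a\pmod1$. This requires only one-dimensional discrete Gaussian sampling.

By Poisson summation, $\omega x\bmod1$ is $e^{-\Omega(n)}$-close to uniform when $x$ is standard Gaussian. So the resulting $x$ is standard Gaussian, whatever $\omega$ is. In the LWE case, since $s$ is integral,
$$b=\omega z+\xi\pmod1 .$$
In the uniform case, $b$ is uniform and independent of $x$.

**Step 2: Simulating episodes.** Draw $y\sim P_0$. Draw $\omega$ with density $1/(\Lambda\omega)$ on $[\sqrt n,e^n]$, where the normalizer satisfies $\Lambda\le n$. Obtain $(x,b)$ from Step 1, and accept $(x,y)$ with probability
$$\frac12+\frac{\Lambda\omega}\kappa\,\mathrm{Re}\big(\hat g_y(\omega)e^{2\pi\mathrm ib}\big).$$
This is efficiently computable without knowing $s$. It lies in $[1/4,3/4]$, because $\Lambda\omega|\hat g_y(\omega)|\le nVH\le10/n$. Repeat until a pair is accepted, for at most $n$ trials.

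In the LWE case, averaging over $\xi$ and $\omega$ shows that $(x,y)$ is accepted with probability $\frac12(1+G_s(x,y))$. By Lemma 7, accepted pairs have the law of real episodes.

**Step 3: Testing the learner.** Choose $t$ uniformly from $[T]$, and run the learner on $t-1$ simulated episodes. Let $W=1/(2\beta)$, and draw $\omega$ with density $\frac2W(1-\omega/W)$ on $[0,W]$. If $\omega<\sqrt n$, which has probability at most $4n^{-5/2}$, set $C=0$.

Otherwise, obtain a fresh pair $(x,b)$ from Step 1. Run episode $t$ on $x$, with independent answers $y\sim P_0$. If the learner stops at step $\hat\tau$, put $\hat z=\beta\hat\tau-n$. If it never stops, put $\hat z=0$. Set
$$C=\cos\big(2\pi(b-\omega\hat z)\big).$$
The distinguisher outputs "LWE" with probability $(1+C)/2$.

In the uniform case, $\mathbb EC=0$.

In the LWE case, the real answers have density at most $1+3V\le2$ with respect to $P_0$ whenever $z\in(-n,n]$. So with answers from $P_0$, the learner still stops correctly with probability at least $1/(2n)$. When it does, $|z-\hat z|\le\beta$.

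The pair $(z,\hat z)$ is independent of $(\omega,\xi)$, and for every real $u$,
$$\mathbb E_\omega\cos(2\pi\omega u)=\Big(\frac{\sin\pi Wu}{\pi Wu}\Big)^2 .$$
This is always nonnegative, and it is at least $4/\pi^2$ when $|u|\le\beta$. Hence
$$\mathbb EC\ge\kappa\Big(\frac2{\pi^2n}-4n^{-5/2}\Big)=\Omega(1/n).$$
This contradicts Assumption 2 and proves (b). ∎
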